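# Sharp Out-of-Distribution Guarantees for Hyperspherical Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspherical methods for out-of-distribution (OOD) generalization are justified through intra-class *variation*, the Wasserstein distance between one-dimensional projections of the features across environments. We determine what this quantity guarantees. For features on $\mathbb S^{d-1}$, $d\ge3$, variation $\mathcal V$ across all environments bounds the OOD error of every Lipschitz head by $O(\mathcal V^{2/d-\varepsilon})$, and $2/d$ is optimal. No assumption is made on the feature distributions. The exponent is the same whether one uses the worst projection or a random one. For features in a ball, the optimal exponents are known to be $2/(d+2)$ and $1/d$, so normalization doubles the exponent for random projections. The proof rests on a new $L^1$ lower bound for solutions of the wave equation, which we derive from the recent local smoothing and cone square function theorems. Conversely, an elementary argument deduces the Minkowski form of the Kakeya conjecture from our bound.

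## 1 Introduction

A classifier trained in a few environments is often used in many others. A standard response is to learn features whose class-conditional distributions change little between environments. Ye et al. (2021) measured this change through one-dimensional projections, called it variation, and bounded the OOD error by a power of it. Bai et al. (2024) built the HYPO algorithm on this theory. HYPO places features on the unit sphere, and its authors proved that alignment with class prototypes gives small variation.

These two results do not combine. The general bound of Ye et al. uses total variation and requires a density on $\mathbb R^d$. The guarantee for HYPO uses the Wasserstein distance, and unit-norm features have no such density. This leaves a question:

> **RQ:** How much OOD error can low variation hide on the hypersphere, and does the hypersphere give a better guarantee than Euclidean space?

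**Main contribution.** We find the optimal exponent in every dimension $d\ge3$ (Section 4). Table 1 compares it with the best previous bounds, which hold for all distributions in the unit ball and are optimal there.

| Projection | Unit ball | Unit sphere (this paper) |
|---|---|---|
| Worst direction | $2/(d+2)$ (Bobkov & Götze, 2024; Niles-Weed & Shkrob, 2026) | $\mathbf{2/d}$ |
| Random direction | $1/d$ (Carlier et al., 2025) | $\mathbf{2/d}$ |

*Table 1: Supremum of the exponents $\alpha$ for which $\mathcal W_1\le C\,(\text{projected distance})^\alpha$.*

**Theoretical insight.** Projections of a measure on the sphere record the masses of caps, and these masses evolve like a wave as the radius grows. A shift that projections fail to detect corresponds to a wave whose $L^1$ norm is much smaller at typical times than at time zero. We prove that no such wave exists (Section 5).

## 2 Problem Setup

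Let $\mathcal E_{\rm avail}\subset\mathcal E_{\rm all}$ be sets of environments with a common distribution on a finite label set. A predictor $f=g\circ h$ consists of an encoder $h:\mathcal X\to\mathbb S^{d-1}$ and a head $g$. For a loss $\ell$, write $F_y(z)=\ell(g(z),y)$.

**Definition 2.1 (OOD error).**
$$\mathrm{err}(f)=\sup_{e\in\mathcal E_{\rm all}}\mathbb E\,\ell(f(X^e),Y^e)-\sup_{e\in\mathcal E_{\rm avail}}\mathbb E\,\ell(f(X^e),Y^e).$$

**Definition 2.2 (Intra-class variation).** For a scalar feature $\phi$, let
$$\mathcal V(\phi,\mathcal E)=\max_y\sup_{e,e'\in\mathcal E}\mathcal W_1\big(\mathbb P(\phi^e|y),\mathbb P(\phi^{e'}|y)\big).$$
We write $\mathcal V^{\sup}(h,\mathcal E)$ and $\mathcal V^{\rm avg}(h,\mathcal E)$ for the supremum and the uniform average of $\mathcal V(\beta^\top h,\mathcal E)$ over $\beta\in\mathbb S^{d-1}$.

**Definition 2.3 (Expansion function).** An increasing function $s$ with $s(0+)=s(0)=0$ is an expansion function for $h$ if $\mathcal V(\beta^\top h,\mathcal E_{\rm all})\le s(\mathcal V(\beta^\top h,\mathcal E_{\rm avail}))$ for all $\beta$.

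This is the property that the learnability assumption of Ye et al. supplies.

## 3 Motivation of the Analysis

For probability measures $P,Q$ on $\mathbb S^{d-1}$, put $\sigma=P-Q$. The Wasserstein distance between their projections onto $\beta$ is
$$W_\beta(\sigma)=\int_{-1}^1\big|\sigma\{z:\beta\cdot z>b\}\big|\,db. \tag{1}$$
Let $\mathrm{SW}(\sigma)=\mathbb E_\beta W_\beta(\sigma)$ and $\mathrm{MW}(\sigma)=\sup_\beta W_\beta(\sigma)$. These are the sliced and max-sliced distances.

Variation controls these quantities, while the OOD error is an average of terms $\int F_y\,d\sigma$. We therefore need the best comparison between the two. We measure regularity in the Hölder spaces $C^\gamma(\mathbb S^{d-1})$. For integer $\gamma$, this means that the derivatives of order $\gamma-1$ are Lipschitz.

**Remark.** Stereographic projection turns the caps in (1) into balls in $\mathbb R^{d-1}$. Balls have one more parameter than the space they lie in. Half-spaces in $\mathbb R^d$ have no spare parameter. This redundancy is the source of the improvement.

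## 4 Main Results

Throughout, $d\ge3$ and $\gamma>0$.

**Theorem 4.1 (Projections control hyperspherical shifts).** Let $0<\alpha\le1$ and $\alpha<2\gamma/d$. There is $C=C(d,\gamma,\alpha)$ such that, for all probability measures $P,Q$ on $\mathbb S^{d-1}$ and all $F\in C^\gamma$,
$$\Big|\int F\,d(P-Q)\Big|\le C\,\|F\|_{C^\gamma}\,\mathrm{SW}(P-Q)^\alpha .$$
In particular, $\mathcal W_1(P,Q)\le C_{d,\varepsilon}\,\mathrm{SW}(P-Q)^{2/d-\varepsilon}$ for $0<\varepsilon<2/d$.

**Theorem 4.2 (OOD error upper bound).** Let $\alpha$ be as above, let $\|F_y\|_{C^\gamma}\le L$ for all $y$, and let $s$ be an expansion function for $h$. Then
$$\mathrm{err}(f)\le CL\,\mathcal V^{\rm avg}(h,\mathcal E_{\rm all})^\alpha\le CL\,s\big(\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\big)^\alpha .$$
If $s$ is concave, $\mathcal V^{\sup}$ can be replaced by $\mathcal V^{\rm avg}$.

**Theorem 4.3 (OOD error lower bound).** There are binary problems with $s(x)=2x$, bounded $\|F_y\|_{C^\gamma}$, and arbitrarily small positive variation, such that
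$$\mathrm{err}(f)\ge c_{d,\gamma}\,\mathcal V^{\sup}(h,\mathcal E_{\rm avail})^{2\gamma/d}.$$
Moreover, Theorem 4.1 fails for $\alpha>2\gamma/d$, even with MW in place of SW.

**Implications.** Searching for the worst direction, a nonconvex problem, does not improve the exponent on the sphere. Heads with more than $d/2$ derivatives obey a linear bound, and heads with fewer need not. The results concern worst-case Hölder losses, including Lipschitz margin losses. They do not cover the discontinuous 0–1 loss, and the constants depend on $d$. Proofs are in Appendices A–C.

## 5 Why Does the Hypersphere Improve the Guarantee?

Put $n=d-1$, and let $e^{it|D|}$ be the Fourier multiplier $e^{it|\xi|}$ on $\mathbb R^n$. The *spectrum* of a function is the support of its Fourier transform.

**Theorem 5.1 (Waves retain their $L^1$ norm).** Let $n\ge2$ and $k\ge8$, and let $g\in L^1(\mathbb R^n)$ have spectrum in $\{k/2\le|\xi|\le2k\}$. For all $\varepsilon,N>0$,
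$$\int_{|x|\le1}|g|\le C_{n,\varepsilon,N}\,k^\varepsilon\int_1^2\!\!\int\frac{|e^{it|D|}g(x)|}{(1+|x|)^{N}}\,dx\,dt .$$
Summing over translates gives $\|g\|_1\le C_{n,\varepsilon} k^\varepsilon\int_1^2\|e^{it|D|}g\|_1\,dt$.

We use two external theorems. In both, $p=2n/(n-1)$ and $\varepsilon>0$ is arbitrary.

**(LS) Local smoothing.** If $f$ has spectrum in $\{1/2\le|\xi|\le2\}$ and $R\ge1$, then
$$\|e^{it|D|}f\|_{L^p(\mathbb R^n\times[-R,R])}\le C_\varepsilon R^{1/p+\varepsilon}\|f\|_p .$$

**(SF) Cone square function.** Let $\theta$ run over an $R^{-1/2}$-separated set of unit vectors. Suppose that $G_\theta:\mathbb R^{n+1}\to\mathbb C$ has spectrum in
$$\big\{(\xi,\omega):\ |\xi|\asymp1,\ \ |\xi/|\xi|-\theta|\lesssim R^{-1/2},\ \ |\omega-|\xi||\lesssim R^{-1}\big\}.$$
Then $\|\sum_\theta G_\theta\|_p\le C_\varepsilon R^\varepsilon\|(\sum_\theta|G_\theta|^2)^{1/2}\|_p$.

For $n=2$, both are due to Guth, Wang and Zhang (2020). For $n\ge3$, (LS) is due to OpenAI (2026; see Wang, 2026, for general $n$), and (SF) to Temur (2026). These last sources are preprints. We use them as black boxes, so Theorems 4.1, 4.2 and 5.1 depend on them when $d\ge4$. Our proof needs the two estimates only for some $p\in(2,4]$.

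**Reaching $L^1$.** The dual of (LS) gives the analogue of Theorem 5.1 in $L^r$ for $2n/(n+1)\le r\le2$. Duality stops there, because (LS) is false for larger exponents. The difficulty in $L^1$ is that a wave can carry most of its energy in thin, tall pulses and most of its mass elsewhere. We remove the pulses and show that enough energy survives. To do so, we cover them efficiently by Lorentz-boosted balls and construct a test wave whose mean square is controlled on every such ball.

**Necessity of deep input.** Any proof of Theorem 4.1 must be strong enough to settle a Kakeya problem.

**Proposition 5.2.** Suppose that $\mathcal W_1\le C_\alpha\mathrm{MW}^\alpha$ on $\mathbb S^n$ for every $0<\alpha<2/(n+1)$. Then it follows, without (LS) or (SF), that every compact subset of $\mathbb R^n$ containing a unit segment in each direction has Minkowski dimension $n$.

The proof is in Appendix D.

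## 6 Related Works

**Variation-based theory.** Ye et al. (2021) introduced variation and expansion functions. Besides their general bound, they proved a linear bound in total variation for linear heads with coordinatewise losses. Bai et al. (2024) bounded $\mathcal V^{\sup}(h,\mathcal E_{\rm avail})$ in the Wasserstein metric for prototype-aligned embeddings. Their estimate can be substituted directly into Theorem 4.2.

**Quantitative Cramér–Wold theorems.** Bonnotte (2013) obtained the exponent $1/(d+1)$ for SW on the ball. Quellmalz et al. (2024) studied SW on the sphere, under the name parallel slicing, and obtained the same exponent. The closest results to ours are those in Table 1. The extremal measures for the ball use flat pieces, which the sphere does not contain.

**Techniques.** Sorting wave packets by level sets of a square function follows Chang and Fefferman (1980). The overlap computation in Lemma A.1 is Córdoba's (1977), and the passage from wave estimates to tube estimates goes back to Fefferman (1971). The high–low split and pruning by band-limited cutoffs are adapted from Guth, Solomon and Wang (2019) and Guth, Maldague and Wang (2024). The lower bound uses square-root cancellation along cap boundaries, as in Beck (1984).

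## 7 Conclusion

Variation controls the OOD error of Lipschitz heads on the hypersphere with optimal exponent $2/d$, for both worst-case and random projections. This connects the variation guarantee for HYPO to OOD error and identifies a provable benefit of normalization. Whether the $\varepsilon$ loss can be replaced by a power of a logarithm is not settled here.

## A Theoretical Analysis of Waves

**Notations.** For a unit vector $\theta\in\mathbb R^n$, let $x^\perp$ be the component of $x$ orthogonal to $\theta$, and set
$$\Pi_\theta(L_1,L_2,L_3)=\{(x,t):|\theta\cdot x+t|<L_1,\ |x^\perp|<L_2,\ |t|<L_3\}.$$
Boxes are dilated about their centers. Let $q$ be the exponent dual to $p/2\in(1,2]$. Implicit constants may depend on $n$ and on fixed exponents such as $\varepsilon$ and $N$.

### A.1 Two geometric lemmas

**Lemma A.1 (Maximal inequality).** Let $1\le L_1\le L_2$ and $1\le L_3\le L_2^2$. Let $Mg(z)$ be the supremum of the averages of $|g|$ over translates of the boxes $\Pi_\theta=\Pi_\theta(L_1,L_2,L_3)$ that contain $z$. For every $t_0$,
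$$\|Mg(\cdot,t_0)\|_q^q\lesssim L_2^\varepsilon L_3^{-1}\int_{|t-t_0|<2L_3}|g|^q .$$
Consequently $\|Mg\|_q\lesssim L_2^\varepsilon\|g\|_q$.

*Proof.* Take $t_0=0$ and put $V=L_1L_2^{n-1}$. A box containing $(y,0)$ lies in $(y,0)+2\Pi_\theta$. By duality it suffices to show, for $w\ge0$ and measurable $\theta(y)$, that
$$\Big\|V^{-1}\!\int w(y)\mathbf 1_{(y,0)+2\Pi_{\theta(y)}}\,dy\Big\|_{p/2}\lesssim L_2^\varepsilon L_3^{2/p}\|w\|_{p/2}. \tag{2}$$

Let $\psi_\theta(x,t)$ be the wave whose initial Fourier transform is a nonnegative bump on $\{|\xi\cdot\theta-1|\le c/L_1,\ |\xi^\perp|\le c/L_2\}$, normalized by $\psi_\theta(0,0)=1$. On $2\Pi_\theta$, the phase $x\cdot\xi+t|\xi|$ differs from $\theta\cdot x+t$ by $O(c)$. Hence $|\psi_\theta|\ge1/2$ there for small $c$. The Hilbert-valued extension of (LS) bounds the left side of (2) by
$$CL_3^{2/p+\varepsilon}\Big\|V^{-1}\!\int w(y)|\psi_{\theta(y)}(\cdot-y,0)|^2dy\Big\|_{p/2}.$$

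The function $|\psi_{\theta(y)}(\cdot-y,0)|^2$ is dominated by a rapidly convergent combination of indicators of dilates of the plate $P_y=y+\{|\theta(y)\cdot x|<L_1,\ |x^\perp|<L_2\}$. By scaling, it remains to bound the operator $w\mapsto\int w(y)|P_y|^{-1}\mathbf 1_{P_y}dy$ on $L^{p/2}$. Its $L^1$ norm is one.

If the normal lines of $P_y$ and $P_{y'}$ make an angle $a$, then $|P_y\cap P_{y'}|\lesssim VL_1/(L_1+aL_2)$. The intersection is empty unless $|y-y'|\lesssim L_2$ and $|\theta(y)\cdot(y-y')|\lesssim L_1+aL_2$. Therefore
$$\int\frac{|P_y\cap P_{y'}|}{V^2}\,dy'\lesssim\int_{|y-y'|\lesssim L_2}\frac{L_2^{1-n}\,dy'}{L_1+|\theta(y)\cdot(y-y')|}\lesssim\log(2L_2).$$
Schur's test gives the $L^2$ bound, and interpolation proves (2). ∎

Fix $\rho\ge2$. For dyadic $\nu\in[1/\rho,1]$, a *cell of aperture $\nu$*, or *$\nu$-cell*, is a translate of $\Pi_\theta(\rho\nu,\rho,\rho/\nu)$. Every cell has volume $c_n\rho^{n+1}$. If $|\theta-\theta'|\lesssim\nu$, each of the two centered $\nu$-cells lies in a constant dilate of the other.

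**Lemma A.2 (Efficient covering).** A bounded union $E$ of $\nu$-cells can be covered by $O_\varepsilon(\rho^\varepsilon|E|/\rho^{n+1})$ cells of aperture at least $\nu$.

*Proof.* Let $c(\nu)$ be the best factor in front of $|E|/\rho^{n+1}$. Since 1-cells are comparable to balls, $c(1)\lesssim1$. We show that for dyadic $K\le1/\nu$,
$$c(\nu)\lesssim K^{n-1}+\rho^{\varepsilon^2}c(K\nu). \tag{3}$$
Iterating $O(1/\varepsilon)$ times with $K\asymp\rho^\varepsilon$, and a smaller last step if needed, gives $c(\nu)\lesssim\rho^{O(\varepsilon)}$.

Group the directions into classes using dyadic cubes of side $\nu$. In each class select a maximal disjoint family of the given cells. The dilates $CU$ of the selected cells cover $E$. Let $U^K$ be $U$ with its first dimension multiplied by $K$. Call $U$ *dense* if $|E\cap AU^K|\ge|U^K|/A$, and *sparse* otherwise. Here $A$ is a large constant.

For each dense $U$, cover $CU$ by the $K\nu$-cells of the same direction centered at its points. These lie in a constant dilate of $U^K$, on which $\mathbf 1_E$ has average $\gtrsim1$. By Lemma A.1, the union of all these cells has measure $\lesssim\rho^{\varepsilon^2}|E|$. This gives the second term of (3).

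It remains to bound the number $J$ of sparse cells. Take a radial Schwartz function $\psi\ge0$ on $\mathbb R^n$, with spectrum in the unit ball and $\psi\ge1$ on the ball of radius two. In coordinates centered at $U$, put
$$\psi_U(x,t)=\mathbf 1_{|t|<\rho/\nu}\ \psi\Big(\frac{\theta\cdot x+t}{\rho\nu},\frac{x^\perp}{\rho}\Big).$$
Then $\int_E\psi_U\ge|U|$. Split $\psi_U=\psi_U^{\rm lo}+\psi_U^{\rm hi}$ with a smooth spatial frequency cutoff equal to one on $|\xi|\le1/(K\rho\nu)$. Since $K\rho\nu\le\rho$,
$$|\psi_U^{\rm lo}|\lesssim K^{-1}\mathbf 1_{|t|<\rho/\nu}\Big(1+\frac{|\theta\cdot x+t|}{K\rho\nu}+\frac{|x^\perp|}\rho\Big)^{-n-1}.$$
For sparse $U$ this gives $\int_E|\psi_U^{\rm lo}|\lesssim|U|/A$. Thus $\int_E\psi^{\rm hi}_U\ge|U|/2$ when $A$ is large.

At each time, the spectrum of $\psi_U^{\rm hi}$ satisfies $|\xi^\perp|\le1/\rho\le K\nu|\xi|$. So each frequency belongs to $O(K^{n-1})$ classes. Within a class, the time slices of the cells are disjoint and comparable, so $\sum\psi_U\lesssim1$. Plancherel's theorem gives $\|\sum_{\rm sparse}\psi_U^{\rm hi}\|_2^2\lesssim K^{n-1}J\rho^{n+1}$. By Cauchy–Schwarz,
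$$J\rho^{n+1}\lesssim|E|^{1/2}(K^{n-1}J\rho^{n+1})^{1/2}.$$
Hence $J\lesssim K^{n-1}|E|/\rho^{n+1}$. Each $CU$ is covered by $O(1)$ cells, which proves (3). ∎

### A.2 The estimate at unit frequency

**Proposition A.3.** Let $f\in L^1(\mathbb R^n)$ have spectrum in $\{1/4\le|\xi|\le4\}$. Put $u=e^{it|D|}f$ and $\Omega=\mathbb R^n\times[R,2R]$, where $R\ge1$. Then
$$\int_{|x|\le R}|f|\lesssim R^{\varepsilon-1}\int_\Omega|u|.$$

*Proof.* On this spectrum the propagator has $L^1$ norm $O((1+|t|)^C)$, so we may take $R$ large. Normalize the left side to one. We may assume $\int_\Omega|u|\le R$, and then $\|f\|_1\le R^C$.

Fix a small $\eta>0$ and then a much smaller $\delta>0$. Put
$$r=1+\eta,\qquad B=R^\delta,\qquad\rho=(BR)^{1/2}.$$
Write $a\lessapprox b$ for $a\le C_{\eta,\delta}B^{C_\eta}b$. A term is *negligible* if it is $O_N(R^{-N})$ for every $N$. We drop such terms, since the quantities with which they are compared are bounded below by fixed powers of $R$.

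**Step 1: Wave packets and their levels.** Let $\Theta$ be a maximal $1/\rho$-separated set of directions. Take a standard smooth partition $\sum_{\theta\in\Theta}\zeta_\theta^2=1$ on the spectrum of $f$, with $\zeta_\theta$ supported where $|\xi|\asymp1$ and $|\xi/|\xi|-\theta|\lesssim1/\rho$. Expanding $\zeta_\theta\hat f$ in a Fourier series on a box of dimensions $C\times(C/\rho)^{n-1}$ gives
$$u=\sum_Ta_T\varphi_T,\qquad\varphi_T(x,t)=\rho^{n-1}\!\int e^{i(x-x_T)\cdot\xi+it|\xi|}\zeta_{\theta_T}(\xi)\,d\xi .$$
For each direction, $x_T$ runs over the dual lattice. We have $\sum|a_T|\lesssim\|f\|_1\le R^C$. For every $t$ and every sequence $(c_T)$,
$$\langle u(t),\varphi_T(t)\rangle=c\rho^{n-1}a_T,\qquad\Big\|\sum c_T\varphi_T(t)\Big\|_2^2\lesssim\rho^{n-1}\sum|c_T|^2, \tag{4}$$
where $c>0$ is a constant.

Identify the index $T$ with the *plank* $(x_T,0)+\Pi_{\theta_T}(B,B\rho,\rho^2)$. For $|t|<\rho^2$, integration by parts gives
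$$|\varphi_T(x,t)|\lesssim_N\big(1+|\theta_T\cdot(x-x_T)+t|+|(x-x_T)^\perp|/\rho\big)^{-N}.$$
In this time range, $\varphi_T$ is therefore negligible off $T$. Also, any subsum in a single direction satisfies
$$\Big|\sum a_T\varphi_T\Big|^2\lesssim\sum|a_T|^2\mathbf 1_T+\text{negligible}. \tag{5}$$

Define
$$S=\Big(\sum_T|a_T|^2\mathbf 1_T\Big)^{1/2},\qquad X=\sup_{\lambda>0}\lambda^r|\{S>\lambda\}|\le R^C .$$
The *level* $\lambda_T$ is a median of $S$ on $T$. Let $u_\lambda$ and $S_\lambda$ be defined like $u$ and $S$, using only the planks of level at most $\lambda$. Only finitely many planks have level above a given $\lambda>0$. Let $E_\lambda$ be their union, and $E_\lambda^*$ the union of their dilates $B^3T$. Applying Lemma A.1 to $\mathbf 1_{\{S>\lambda\}}$ gives
$$|E^*_\lambda|\lessapprox X\lambda^{-r},\qquad|\{x:(x,0)\in E_\lambda\}|\lessapprox X\lambda^{-r}/R. \tag{6}$$

If $\lambda_T\le\lambda$, at least half of $T$ lies in $\{S\le\lambda\}$. Hence $\int S_\lambda^2g\le2\int_{\{S\le\lambda\}}S^2Mg$ for $g\ge0$, where $M$ is the maximal function for planks. Taking $g=1$, or using duality and Lemma A.1, we get
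$$\|S_\lambda\|_j^j\lessapprox\int_{\{S\le\lambda\}}S^j\lesssim X\lambda^{j-r}\qquad(j=2,p). \tag{7}$$
It follows that
$$\|u_\lambda(t)\|_2^2\lessapprox X\lambda^{2-r}/R,\qquad\|u_\lambda\|_{L^p(\Omega)}^p\lessapprox X\lambda^{p-r}+\text{negligible}. \tag{8}$$
The first bound uses (4). For the second, multiply $u_\lambda$ by a band-limited Schwartz function of $t/R$ that is at least one on $[R,2R]$. This factor is negligible for $|t|\ge\rho^2$. Group $\Theta$ into sets of diameter $O(R^{-1/2})$, each with $\lessapprox1$ elements, and apply (SF), (5) and (7).

**Step 2: Choosing one level.** Decompose $f$ into $u_{\lambda_*}(0)$ and the differences $u_{2\lambda}(0)-u_\lambda(0)$ for $\lambda=2^j\lambda_*$, $j\ge0$. Each difference is negligible off $E_\lambda$. Cauchy–Schwarz, (6) and (8) give
$$1\lessapprox R^{n/2}(X\lambda_*^{2-r}/R)^{1/2}+X\lambda_*^{-\eta}/R .$$
Taking $\lambda_*=R^{-C}$ with $C=C(n)$ large shows that $X\gtrapprox R^{1-C\eta}$.

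Choose $\lambda_0$ such that $m=|\{S>\lambda_0\}|$ satisfies $\lambda_0^rm\ge X/2$. Since $\|S\|_1+\|S\|_\infty\le R^C$, we have $R^{-C/\eta}\le\lambda_0\le R^C$ and $m\ge R^{-C}$. In particular $\lambda_0m\gtrapprox R^{1-C\eta}$. It therefore suffices to prove
$$\int_\Omega|u|\gtrapprox\lambda_0m, \tag{9}$$
and then to take $\eta$ and $\delta$ small. Divide $u$ by $\lambda_0$. From now on $\lambda_0=1$ and $X\asymp m$.

**Step 3: A pruned test wave.** By (6), we can choose $1\le\lambda_1\lessapprox1$ with $|E^*_{\lambda_1}|\le m/2$. Let $\mathbb T_0$ consist of the planks not contained in $E^*_{\lambda_1}$. They have level at most $\lambda_1$, and they account for all of $S$ outside $E^*_{\lambda_1}$. Thus
$$m/2\le\sum_{T\in\mathbb T_0}|a_T|^2|T|\lessapprox m .$$
Let $v_\theta$ be the sum of $a_T\varphi_T$ over $T\in\mathbb T_0$ with direction $\theta$, and let $v^0=\sum_\theta v_\theta$. By (4), with inner products and norms taken on $\Omega$,
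$$\langle u,v^0\rangle\gtrapprox m,\qquad\|v^0\|_2^2\lessapprox m .$$

Let $\nu_0\in[B^2/\rho,2B^2/\rho)$ be dyadic. For dyadic $\nu\in[\nu_0,1]$, a *sector* $\tau$ of scale $\nu$ is a nonempty intersection of $\Theta$ with a dyadic cube of side $\nu$. Each sector carries its scale as a label. Let $U_\tau$ be a centered $\nu$-cell with direction in $\tau$. For a threshold $\lambda_2$ chosen below, let $G_\tau$ be the set of $z$ such that
$$\frac1{\rho\nu}\sum\big\{|a_T|^2:\ T\in\mathbb T_0,\ \theta_T\in\tau,\ T\cap(z+B^2U_\tau)\ne\emptyset\big\}\le\lambda_2^2. \tag{10}$$
Let $\kappa_\tau\ge0$ be a Schwartz bump adapted to $U_\tau$, with integral one and spectrum in the polar body of $U_\tau$. Put
$$\chi_\tau=\mathbf 1_{G_\tau}*\kappa_\tau,\qquad w_\theta=\prod_{\tau\ni\theta}\chi_\tau,\qquad v=\sum_\theta v_\theta w_\theta .$$
Then $0\le\chi_\tau\le1$. The function $\chi_\tau$ is negligible off $G_\tau+BU_\tau$, and $1-\chi_\tau$ is negligible off $G_\tau^c+BU_\tau$.

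For $\theta\in\tau$, the spectrum of $\chi_\tau$ satisfies $|\xi\cdot\theta|\lesssim1/(\rho\nu)$, $|\xi^\perp|\lesssim1/\rho$ and $|\omega-\xi\cdot\theta|\lesssim\nu/\rho$. We sum these bounds over scales, using $\rho\nu_0\ge B^2$. The product of $v_\theta$ with any of its cutoffs of scale at most $\nu$ then has spectrum in
$$\big\{(a\theta+e,\ a+O(\nu/\rho)):\ a\asymp1,\ e\perp\theta,\ |e|\lesssim(\log R)/\rho\big\}. \tag{11}$$

Let $Z=\bigcup_\tau(G_\tau^c+BU_\tau)$. For $\theta_T\in\tau$ we have $|T+2B^2U_\tau|\lessapprox\rho\nu|T|$. Markov's inequality and (10) therefore give $|Z|\lessapprox m/\lambda_2^2$. Using (11) for spatial orthogonality, followed by (5), Hölder's inequality and (7), we obtain
$$\|v-v^0\|_2^2\lessapprox\sum_\theta\int_\Omega|v_\theta|^2(1-w_\theta)^2\lessapprox\int_ZS_{\lambda_1}^2\lessapprox\lambda_2^{-2+4/p}m .$$

Next let $T\in\mathbb T_0$ and $\lambda_{T'}>\lambda_1$. If $|\theta_T-\theta_{T'}|>B/\rho$, then $\varphi_{T'}$ is orthogonal to $\varphi_T(1-w_{\theta_T})$ at every time. Otherwise $T\cap T'=\emptyset$, since an intersection would force $T\subset B^3T'\subset E^*_{\lambda_1}$. In that case their pairing is negligible. So, up to a negligible error,
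$$|\langle u,v-v^0\rangle|\le\|u_{\lambda_1}\|_2\|v-v^0\|_2\lessapprox\lambda_2^{-1+2/p}m .$$
The implicit factor does not depend on $\lambda_2$. Since $p>2$, we can choose $1\le\lambda_2\lessapprox1$ so that
$$|\langle u,v\rangle|\gtrapprox m,\qquad\|v\|_2^2\lessapprox m. \tag{12}$$

**Step 4: The test wave is controlled on every cell.** We claim that every cell $U$ of aperture $\nu'\ge\nu_0$ satisfies
$$\int_{U\cap\Omega}|v|^2\lessapprox|U|. \tag{13}$$

Let $\theta'$ be the direction of $U$. Among dyadic cubes of side $\nu\in[\nu',1]$, take the maximal ones at distance at least $\nu$ from $\theta'$. They define *far* sectors, on which $|\theta-\theta'|\asymp\nu$. The remaining directions form $O(1)$ *near* sectors of scale $\nu=\nu'$, on which $|\theta-\theta'|\lesssim\nu$. There are $O(\log R)$ sectors in all, so it suffices to treat one sector $\tau$, of scale $\nu$.

Cutoffs of scale at least $\nu$ are common to all $\theta\in\tau$. Writing $w'_\theta$ for the product of the others, we have
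$$\Big|\sum_{\theta\in\tau}v_\theta w_\theta\Big|\le\chi_\tau\Big|\sum_{\theta\in\tau}v_\theta w_\theta'\Big| .$$
Cut $U$ in time into translates $V$ of $\Pi_{\theta'}(\rho\nu',\rho,\rho/\nu)$. We need only consider those $V$ that meet both $\Omega$ and $G_\tau+BU_\tau$. For these, $BV\subset\{|t|<\rho^2\}$, and $BV\subset z+B^2U_\tau$ for some $z\in G_\tau$.

Let $\psi_V$ be a Schwartz bump adapted to $V$, at least one on $V$, with spectrum in
$$|\xi\cdot\theta'|\le1/(\rho\nu'),\qquad|\xi^\perp|\le1/\rho,\qquad|\omega-\xi\cdot\theta'|\le\nu/\rho .$$
Here and in the rest of this step, $\perp$ refers to $\theta'$. We verify two facts.

(a) The spectra of $\psi_Vv_\theta w'_\theta$, for $\theta\in\tau$, overlap $\lessapprox1$ times.

(b) If $\theta_T\in\tau$, then $|T\cap BV|\lessapprox|V|/(\rho\nu)$.

*Near sectors.* By (11), each spatial frequency has the form $a'\theta+O((\log R)/\rho)$ with $a'\asymp1$. This gives (a). Comparing the volumes of the time slices of $T$ and $V$ gives (b).

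*Far sectors.* By (11), each frequency satisfies
$$\xi^\perp=a\theta^\perp+O\Big(\frac{\log R}\rho\Big),\qquad\omega-\xi\cdot\theta'=a(1-\theta\cdot\theta')+O\Big(\frac{\nu\log R}\rho\Big).$$
We have $1-\theta\cdot\theta'\asymp\nu^2$, $|\theta^\perp|\lesssim\nu$ and $\rho\nu\ge B^2$. Hence
$$\frac{\xi^\perp}{\omega-\xi\cdot\theta'}=\frac{\theta^\perp}{1-\theta\cdot\theta'}+O\Big(\frac{\log R}{\rho\nu^2}\Big).$$
The main term is the stereographic projection of $\theta$ from $\theta'$, which expands distances in $\tau$ by a factor $\asymp\nu^{-2}$. The frequency thus determines $\theta$ to within $O((\log R)/\rho)$, proving (a).

For (b), follow lines parallel to $(-\theta',1)$. Each one that meets $BV$ spends time $2B\rho/\nu$ in it. Along such a line, $\theta_T\cdot x+t$ changes at rate $\asymp\nu^2$, so the line spends time $O(B/\nu^2)$ in $T$. This gives (b).

Now (a), (5), (b) and (10) yield
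$$\int_V\Big|\sum_{\theta\in\tau}v_\theta w'_\theta\Big|^2\lessapprox\sum_{\theta\in\tau}\int|\psi_Vv_\theta|^2\lessapprox\sum_{T\in\mathbb T_0,\ \theta_T\in\tau}|a_T|^2|T\cap BV|\lessapprox\lambda_2^2|V| .$$
Summing over $V$ proves (13).

**Step 5: Removing the tall pulses.** The $\nu_0$-cells with direction $\theta_T$ centered at points of $T$ cover $T$ and lie in $B^3T$. Lemma A.2, (13) and (6) therefore give
$$\int_{E_\lambda\cap\Omega}|v|^2\lessapprox|E^*_\lambda|\lessapprox m\lambda^{-r}.$$
For a threshold $\lambda_3\ge1$, write $u$ as $u_{\lambda_3}$ plus the differences $u_{2\lambda}-u_\lambda$ for $\lambda=2^j\lambda_3$, $j\ge0$. Each difference is negligible off $E_\lambda$. By Cauchy–Schwarz and (8),
$$\int_{E_{\lambda_3}\cap\Omega}|u||v|\lessapprox\sum_{\lambda=2^j\lambda_3}(m\lambda^{2-r})^{1/2}(m\lambda^{-r})^{1/2}\lessapprox m\lambda_3^{-\eta}.$$
Choose $\lambda_3\lessapprox1$ so that this is at most $|\langle u,v\rangle|/2$. Put $\Omega'=\Omega\setminus E_{\lambda_3}$. Then (12) gives $\int_{\Omega'}|u|^2\gtrapprox m$.

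On $\Omega'$, the difference $u-u_{\lambda_3}$ is negligible. So (8) gives $\int_{\Omega'}|u|^p\lessapprox m$. Finally, Hölder's inequality
$$\int_{\Omega'}|u|^2\le\Big(\int_{\Omega'}|u|\Big)^{\frac{p-2}{p-1}}\Big(\int_{\Omega'}|u|^p\Big)^{\frac1{p-1}}$$
yields $\int_{\Omega'}|u|\gtrapprox m$. This proves (9). ∎

### A.3 Proof of Theorem 5.1

Take a Schwartz function $\chi$ with spectrum in the unit ball and $|\chi|\ge1$ on $|x|\le1$. Proposition A.3, rescaled with $R=k$, gives
$$\int_{|x|\le1}|g|\lesssim k^\varepsilon\int_1^2\|e^{it|D|}(\chi g)\|_1\,dt .$$
We have $e^{it|D|}(\chi g)=A_te^{it|D|}g$, where $A_t$ has symbol
$$a_t(x,\xi)=(2\pi)^{-n}\zeta(\xi/k)\int\hat\chi(\xi')e^{i\xi'\cdot x+it(|\xi+\xi'|-|\xi|)}d\xi' .$$
Here $\zeta$ is smooth, equals one on $1/2\le|\xi|\le2$, and is supported in $1/4\le|\xi|\le4$. Integration by parts in $\xi'$ shows that the $\xi$-derivatives of $a_t$ of order $j$ are $O(k^{-j}(1+|x|)^{-N})$. The kernel of $A_t$ is therefore
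$$O\big((1+|x|)^{-N}k^n(1+k|x-y|)^{-N}\big)$$
for every $N$. Integrating in $x$ completes the proof. ∎

## B From Low Variation to Low OOD Error

**Proof of Theorem 4.1.** By a partition of unity and a reflection, assume that $F$ is supported in $\{z_d<1/2\}$ and $\|F\|_{C^\gamma}\le1$. Transfer $F$ and $\sigma=P-Q$ to $\mathbb R^n$ through $z=(2y,|y|^2-1)/(1+|y|^2)$, ignoring any mass at the pole. Then $F$ is supported in $|y|<2$. Write SW for the original value of $\mathrm{SW}(\sigma)$.

*From caps to balls.* Put $\Delta_\varrho(x)=\sigma\{y:|y-x|<\varrho\}$ and $c=|x|^2-\varrho^2$. This ball is the cap $\{\beta\cdot z>b\}$ with
$$(\beta,b)=\frac{(2x,\,c-1,\,c+1)}{|(2x,c-1)|}.$$
The map is an injective central projection from part of a hyperplane in $\mathbb R^{n+2}$ to the cylinder $|\beta|=1$. Its Jacobian is $d\beta\,db=c_n\varrho\,|(2x,c-1)|^{-n-2}dx\,d\varrho$. With $w(x)=(1+|x|)^{-2n-4}$, formula (1) gives, for fixed $\varrho_0>0$,
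$$\int_{\varrho_0}^3\!\int|\Delta_\varrho|\,w\,dx\,d\varrho\lesssim\mathrm{SW}. \tag{14}$$

*From balls to waves.* Take a real radial Littlewood–Paley partition $1=\zeta_0(\xi)^2+\sum_{k}\zeta(\xi/k)^2$, with $\zeta$ supported in $1/2\le|\xi|\le2$. The sum runs over dyadic $k\ge k_0$, where $k_0$ is a large constant. Let $\sigma_k$ and $F_k$ be the results of applying $\zeta(D/k)$, and define $\sigma_0$ and $F_0$ using $\zeta_0$.

The Fourier transform of the ball of radius $\varrho$ is
$$\varrho^n(\varrho|\xi|)^{-d/2}\operatorname{Re}\big(e^{i\varrho|\xi|}A(\varrho|\xi|)\big).$$
By the Bessel asymptotics, $A$ is a nonzero constant plus a symbol of order $-1$. Take $t\in[1,2]$ and $\varrho=t+j/k$ with $j=0,1$. On $k/2\le|\xi|\le2k$, this transform equals
$$k^{-d/2}\big(M_je^{it|\xi|}+\overline{M_j}e^{-it|\xi|}\big).$$
The $M_j$ are uniformly smooth functions of $\xi/k$, with $|M_0|\asymp1$ and $M_1=e^{i|\xi|/k}M_0+O(1/k)$. This $2\times2$ system has determinant $-2i|M_0|^2\sin(|\xi|/k)+O(1/k)$, which is bounded away from zero. Solving for $e^{it|\xi|}$ gives
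$$e^{it|D|}\sigma_k=k^{d/2}\sum_{j=0}^1K_{j,t}*\Delta_{t+j/k},\qquad|K_{j,t}(x)|\lesssim_Nk^n(1+k|x|)^{-N}.$$
By (14), $\int_1^2\!\int|e^{it|D|}\sigma_k|\,w\lesssim k^{d/2}\,\mathrm{SW}$. Theorem 5.1, translated to $x_0$, now gives
$$\int_{|x-x_0|\le1}|\sigma_k|\lesssim(1+|x_0|)^{2n+4}k^{d/2+\varepsilon}\,\mathrm{SW}.$$

*Summing frequencies.* We have $|F_k(x)|\lesssim_Nk^{-\gamma}(1+|x|)^{-N}$ and $\|\sigma_k\|_1\lesssim1$. Therefore
$$\Big|\int F_k\sigma_k\Big|\lesssim k^{-\gamma}\min\{1,k^{d/2+\varepsilon}\mathrm{SW}\}\le k^{-\gamma+\alpha(d/2+\varepsilon)}\,\mathrm{SW}^\alpha .$$
This is summable over dyadic $k$ when $\varepsilon$ is small.

For the low frequencies, choose $\varrho_0$ so small that the transforms of balls of radius $\varrho\in[\varrho_0,2\varrho_0]$ do not vanish on the support of $\zeta_0$. Then $\sigma_0$ is the convolution of $\Delta_\varrho$ with a uniformly Schwartz kernel. By (14), $|\int F_0\sigma_0|\lesssim\mathrm{SW}\lesssim\mathrm{SW}^\alpha$.

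Since $\int F\,d\sigma=\int F_0\sigma_0+\sum_k\int F_k\sigma_k$, the first assertion follows. Kantorovich duality gives the second. ∎

**Proof of Theorem 4.2.** The difference between the risks of two environments is a convex combination, over $y$, of the integrals of $F_y$ against differences of class-conditional feature laws. Each such difference has $\mathrm{SW}\le\mathcal V^{\rm avg}(h,\mathcal E_{\rm all})$, so Theorem 4.1 gives the first inequality. By Definition 2.3,
$$\mathcal V^{\rm avg}(h,\mathcal E_{\rm all})\le\mathbb E_\beta\,s\big(\mathcal V(\beta^\top h,\mathcal E_{\rm avail})\big).$$
Conclude by monotonicity, or by Jensen's inequality when $s$ is concave. ∎

**Remark.** A weaker exponent needs neither (LS) nor (SF). In Proposition A.3, put $Y=R^{-1}\int_\Omega|u|$. Averaging the dispersive estimate over times at distance at least $R/4$ gives $\|u\|_{L^\infty(\Omega)}\lesssim R^{-(n-1)/2}Y$. Conservation of energy then gives $\|f\|_2^2\lesssim R^{-(n-1)/2}Y^2$, so $\int_{|x|\le R}|f|\lesssim R^{d/4}Y$. The argument above yields Theorem 4.1 for $\alpha<4\gamma/(3d)$. For $\gamma=1$, this already exceeds the exponent $1/d$ of the ball.

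## C Proof of the Lower Bound

We prove Theorem 4.3. Densities are taken with respect to the uniform probability measure. Choose $\asymp k^n$ disjoint caps of radius $1/k$. On each place a smooth bump $\psi_i$ with mean zero, $|\psi_i|\le1/2$, $\int\psi_i^2\asymp k^{-n}$, and derivatives of order $j$ bounded by $O(k^j)$. Let $\sigma=\sum_i\pm\psi_i$ with independent signs. Then $\int\sigma^2\asymp1$ and $\|\sigma\|_{C^\gamma}\lesssim k^\gamma$.

Only the $O(k^{n-1})$ bumps that meet the boundary of a cap contribute to its mass, each by $O(k^{-n})$. Hence $\mathbb EW_\beta(\sigma)\lesssim k^{-d/2}$. Changing one sign changes $W_\beta$ by $O(k^{-n-1})$. By McDiarmid's inequality, $W_\beta\lesssim k^{-d/2}$ except with probability $e^{-ck}$. Since $W_\beta$ is Lipschitz in $\beta$, a union bound over a $k^{-d/2}$-net gives signs with
$$\mathrm{MW}(\sigma)\lesssim k^{-d/2}.$$
The function $F=k^{-\gamma}\sigma$ has bounded $C^\gamma$ norm, and $\int F\sigma\asymp k^{-\gamma}$. This proves the last assertion.

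For the OOD problem, take $\mathcal X=\mathbb S^{d-1}$, let $h$ be the identity, and use balanced labels $0$ and $1$. Put $\mathcal E_{\rm all}=\{-1,0,1\}$ and $\mathcal E_{\rm avail}=\{-1,0\}$. In environment $e$, class $0$ has density $1+e\sigma$, and class $1$ is a fixed point mass. Every projection has exactly twice as much variation on $\mathcal E_{\rm all}$ as on $\mathcal E_{\rm avail}$. For $\ell(\hat y,y)=|\hat y-y|$ and $g=\frac12+F$, we get $\mathrm{err}(f)=\frac12\int F\sigma\asymp k^{-\gamma}$, while $\mathcal V^{\sup}(h,\mathcal E_{\rm avail})=\mathrm{MW}(\sigma)$. ∎

## D From the Variation Bound to Kakeya Sets

We prove Proposition 5.2. Suppose its conclusion fails. After pigeonholing and a translation, the following holds for some $c\in(0,1)$ and arbitrarily small $\delta$. There are $\asymp\delta^{1-n}$ slopes $a$ in the unit ball of $\mathbb R^{n-1}$, pairwise $\delta$-separated, and bounded intercepts $b_a$. The $\delta$-neighborhood of the segments $\{(b_a+ua,u):|u|\le1/8\}$ has volume $O(\delta^c)$.

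Put $k=\delta^{-10n}$, $\varrho=k^{-1/2}$, $\Lambda=3\varrho/\delta$ and $\mu=\delta^{c/(n+2)}$. In this appendix, $\lessapprox$ hides factors $k^{O(\varepsilon)}$.

**One packet.** For orthonormal $x,e\in\mathbb R^d$, let $\psi(z)=\chi((z-x)/\varrho)\sin(k\,e\cdot z)$, where $\chi$ is a radial bump on the unit ball. It has mean zero by reflection. Its cap integrals vanish outside an interval of heights of length $2\varrho$. Integrating by parts along rotations of the plane $\Gamma=\mathrm{span}(x,e)$ bounds each of them by $O(\varrho^{n-1}/k)$. Thus $W_\beta(\psi)\lesssim\varrho^n/k$.

If $\mathrm{dist}(\beta,\Gamma)\ge k^\varepsilon\varrho$, rotate instead in the projection of $\Gamma$ onto $\beta^\perp$. These rotations preserve the caps. The derivative of $e\cdot z$ along them has size $\asymp\mathrm{dist}(\beta,\Gamma)$ on the support of $\psi$. Each integration by parts gains $k^{-\varepsilon}$, so $W_\beta(\psi)=O_N(k^{-N})$.

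**One bundle.** Let $\Gamma_a$ be spanned by $(1,0,\Lambda a)$ and $(0,1,\Lambda b_a/\mu)$. Let $\psi_a$ be the packet for this plane, centered at the normalization of the first vector. These packets have disjoint supports. Let $J(\beta)$ count the planes within $k^\varepsilon\varrho$ of $\beta$. For such planes, the heights $\beta\cdot x$ agree to within $O(\Lambda^2/\mu)\le\varrho$. Averaging over signs gives a sum $\sigma_0=\sum_a\pm\psi_a$ with
$$\mathrm{SW}(\sigma_0)\lesssim\frac{\varrho^n}k\int\sqrt J\,d\beta+O_N(k^{-N}).$$

Write $\beta$ as the normalization of $(\cos t,\sin t,y)$. The plane $\Gamma_a$ is counted only if
$$|y-\Lambda(a\cos t+\mu^{-1}b_a\sin t)|\lessapprox\varrho .$$
So $\int J\,dy\lessapprox\Lambda^{n-1}$ for each $t$. The range $|\sin t|\le8\mu$ therefore contributes $\lessapprox\mu\Lambda^{n-1}$ to $\int\sqrt J$. On the remaining range, substitute $u=\mu\cot t$ and $y=\Lambda\mu^{-1}y'\sin t$. The volume assumption shows that $J$ is supported there on a set of measure $\lessapprox\Lambda^{n-1}\mu^{-n}\delta^c=\mu^2\Lambda^{n-1}$. Cauchy–Schwarz gives $\int\sqrt J\lessapprox\mu\Lambda^{n-1}$ overall.

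**Filling the sphere.** Let $\sigma$ be the sum of $\lceil1/(\varrho\Lambda^{n-1})\rceil$ independent uniform rotations of $\sigma_0$. The summands have pointwise mean zero, so $\mathbb E\int\sigma^2\asymp1$.

For fixed $\beta$, the values of $W_\beta$ for the summands have total expectation $\lessapprox\mu k^{-d/2}$. Each is $O(\delta^{1-n}\varrho\,k^{-d/2})$, which is smaller by a power of $k$. By Chernoff bounds and polynomial-size nets, two events hold except with probability $O_N(k^{-N})$: we have $\mathrm{MW}(\sigma)\lessapprox\mu k^{-d/2}$, and no point lies in the supports of more than $k^\varepsilon$ summands.

Since $\int\sigma^2$ is always at most a power of $k$, some realization satisfies both events and has $\int\sigma^2\gtrsim1$. For it, $|\sigma|\lessapprox1$ and $|\nabla\sigma|\lessapprox k$. The densities $1\pm c'k^{-\varepsilon}\sigma$ then satisfy
$$\mathcal W_1\gtrapprox1/k,\qquad\mathrm{MW}\lessapprox\mu k^{-d/2}.$$
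As $\mu$ is a fixed negative power of $k$, this contradicts the assumed comparison for $\alpha$ close to $2/d$ and small $\varepsilon$. ∎
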